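# Dimension-Free Square-Root Complexity of a Noninterior Path-Following Method for the P-Matrix Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear complementarity problem with a P-matrix $M$, Burke and Xu bounded the work of a path-following method based on the Chen–Harker–Kanzow–Smale smoothing function by $\mathcal O(l^{-2}\log(\|q\|_\infty/\epsilon))$ Newton iterations, where $l=l(M)\in(0,1]$ is a condition measure of $M$. We lower the exponent from $2$ to $1/2$ without introducing a factor that depends on the dimension. For $0<\epsilon<\|q\|_\infty$, a method that uses the same Newton equations finds a point with $y=Mx+q$ and $\|\min\{x,y\}\|_\infty\le\epsilon$ in

$$\mathcal O\big(l^{-1/2}\,\log\log(16/l)\,\log(2\|q\|_\infty/(l\epsilon))\big)$$

Newton iterations. It needs neither the value of $l$ nor a feasible starting point. For $\epsilon\le l^{1/2}$, the bound is optimal in the worst case, up to the iterated logarithm, among methods that start with smoothing parameter at least $\|q\|_\infty$ and move along line segments in a Burke–Xu neighborhood of fixed width $\beta<2$. The main tool is an existence theorem for vector-valued equations with quadratic growth, proved by Gaussian averaging and the Brouwer theorem.

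**Key Words.** Linear complementarity, P-matrices, noninterior path-following methods, Newton method, complexity of algorithms.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for $(x,y)\in\mathbb R^n\times\mathbb R^n$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0.$$

Throughout, $M$ is a P-matrix; that is, $\max_i u_i(Mu)_i>0$ for every $u\ne0$. We call $(x,y)$ an *$\epsilon$-solution* if $y=Mx+q$ and $\|\min\{x,y\}\|_\infty\le\epsilon$. We assume that $0<\epsilon<\|q\|_\infty$, since otherwise $(0,q)$ is an $\epsilon$-solution. Complexity is measured by the number of Newton systems solved in exact arithmetic.

For a P-matrix $A$, Mathias and Pang (Ref. 1) introduced the constant

$$l_0(A)=\min_{\|u\|_\infty=1}\ \max_i u_i(Au)_i.$$

Burke and Xu (Ref. 2) defined $l=l(M)$ as the least value of $l_0$ over the principal pivotal transforms of $M$. By Theorem 4.1 and Corollary 4.1 of Ref. 2, their noninterior path-following method finds an $\epsilon$-solution in

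$$\mathcal O\big((1+1/l)^2\log(\|q\|_\infty/\epsilon)\big)\tag{1}$$

Newton iterations. The dimension does not appear explicitly in (1). For monotone problems, complexity bounds for smoothing methods were given by Hotta, Inaba, and Yoshise (Ref. 3). Dai, Diao, Liu, and Zhang (Ref. 4) recently obtained a polynomial bound for symmetric cone programs.

Interior-point methods for P-matrices are usually analyzed through the handicap $\kappa$. This is the least $\kappa\ge0$ such that

$$\sum_i\big(-u_i(Mu)_i\big)_+\le(1+4\kappa)\sum_i\big(u_i(Mu)_i\big)_+\qquad\text{for all }u.$$

The classical bound is $\mathcal O(\sqrt n(1+\kappa))$ iterations for each halving of the complementarity gap (Ref. 5). E.-Nagy and Végh (Ref. 6) showed that $\kappa$ may be replaced by its best value under row scaling, at the cost of polynomial factors. The work closest to ours is that of Ma, Végh, and Vladu (Ref. 7), who reduced the number of iterations per halving to

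$$\mathcal O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)\tag{2}$$

for all sufficient matrices. Since $1+4\kappa\le n/l$, their result gives $\mathcal O(n^{13/8}l^{-1/2})$. Thus the exponent $1/2$ is known to be attainable at the price of a power of $n$.

We show that no power of $n$ is needed. Let $\Gamma=\Gamma(M)$ be the least number $\Gamma\ge1$ such that

$$\max_i|u_i(Mu)_i|\le\Gamma^2\max_i u_i(Mu)_i\qquad\text{for all }u\in\mathbb R^n,\tag{3}$$

and put

$$L=\log\big(2\|q\|_\infty/(l\epsilon)\big).$$

Our main result, Theorem 4.1, is that an $\epsilon$-solution can be found in

$$\mathcal O\big(\Gamma L\log\log(16\Gamma)\big)\tag{4}$$

Newton iterations, where

$$\Gamma\le\min\big\{l^{-1/2},\ \sqrt{(1+4\kappa)n}\big\}.\tag{5}$$

Up to logarithmic factors, (4) is therefore at most the fourth root of (1), and it is never larger than (2). On the examples of Section 5, $\Gamma$ is smaller than the second term in (5) by a factor of order $n$. The same examples show that the exponent $1/2$ cannot be lowered by methods that follow the central path along line segments in a neighborhood of width $\beta<2$.

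As in Ref. 2, we work with the Chen–Harker–Kanzow–Smale function (Refs. 8–10)

$$\phi_\mu(a,b)=a+b-\sqrt{(a-b)^2+4\mu^2},$$

and write $\Phi_\mu(x,y)$ for the vector with components $\phi_\mu(x_i,y_i)$. The central path consists of the points with $y=Mx+q$ and $\Phi_\mu(x,y)=0$ for some $\mu>0$.

The improvement over (1) has two sources. First, after a suitable scaling of the residual, the inverse of the Newton matrix has norm $\mathcal O(\Gamma)$. The usual estimate then gives convergence of the Newton method from residuals of order $\Gamma^{-2}$, which corresponds to the exponent $1$. Second, we prove that the Newton method converges from residuals of order $\Gamma^{-1}$ in the maximum norm, in every dimension.

Ma, Végh, and Vladu discovered that regularity under real diagonal perturbations enlarges the region of convergence. They exploit it through a weighted norm obtained from a theorem of Rump (Ref. 11). We use the same kind of regularity in a different way. We assign to each coordinate the vector of all its Newton increments, and we represent these vectors as Gaussian averages of solutions of absolute value equations.

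Section 2 contains the existence theorem behind this representation. Section 3 states the algorithm and analyzes its Newton steps. The complexity bound is proved in Section 4 and the lower bound in Section 5.

Products, quotients, square roots, absolute values, and inequalities of vectors are componentwise, and $e=(1,\dots,1)^T$.

## 2. Global Bound for Quadratic Perturbations

In this section, $G\in\mathbb R^{n\times n}$ and the constants $\theta,C>0$ satisfy the following assumption.

**(A)** For all $\omega\ge0$ and $p\in\mathbb R^n$, the inequality $|p|\le\omega e+\theta|Gp|$ implies $\|Gp\|_\infty\le C\omega$.

With $\omega=0$, this says that $I-GD$ is nonsingular for all real diagonal $D$ with entries in $[-\theta,\theta]$. The link between that condition and the unique solvability of absolute value equations goes back to Rohn (Ref. 12). We need the following quantitative form.

**Lemma 2.1.** Assume (A), and let $\omega>0$. For each $s\in[-1,1]^n$, the system

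$$\zeta=Gp,\qquad p=s\,(\omega e+\theta|\zeta|)\tag{6}$$

has a unique solution $(p(s),\zeta(s))$. It is continuous in $s$, and $\|\zeta(s)\|_\infty\le C\omega$.

**Proof.** Put $U=C\omega$. By (A), every solution of (6) has $\|\zeta\|_\infty\le U$. The map

$$\zeta\mapsto G\big[s\,(\omega e+\theta\min\{|\zeta|,Ue\})\big]$$

is continuous and has bounded range, so it has a fixed point by the Brouwer theorem. By (A), the fixed point satisfies $|\zeta|\le Ue$. Hence it gives a solution of (6).

If $(p,\zeta)$ and $(p',\zeta')$ are solutions for $s$ and $s'$, then

$$|p-p'|\le(\omega+\theta U)\|s-s'\|_\infty\,e+\theta|G(p-p')|.$$

By (A), $\|\zeta-\zeta'\|_\infty\le C(\omega+\theta U)\|s-s'\|_\infty$. This proves uniqueness and continuity. □

The next lemma says that a bounded function with a large first Gaussian moment cannot be concentrated near a hyperplane.

**Lemma 2.2.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $U>0$. Let $Z$ be a measurable real function of $\xi$ with $|Z|\le U$, and put $a=\mathbb E[Z\xi]$. Then $\|a\|_2\le U$, and every unit vector $\eta\in\mathbb R^m$ satisfies

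$$\mathbb E\big[|\eta^T\xi|\,|Z|\big]\ge\|a\|_2^2/(4U).$$

**Proof.** We may assume that $a\ne0$. With $\nu=a/\|a\|_2$, we have

$$\|a\|_2=\mathbb E[Z\,\nu^T\xi]\le U.$$

Put $X=\eta^T\xi$ and $t=U/\|a\|_2\ge1$. We can write $\nu^T\xi=(\nu^T\eta)X+Y$, where $Y$ is independent of $X$ and $\mathbb EY^2\le1$. Then

$$|\nu^T\xi|\le|X|+|Y|\le2t|X|+(|Y|-t|X|)_+.$$

The density of $X$ is at most $1/2$, so

$$\mathbb E(|Y|-t|X|)_+\le\frac12\,\mathbb E\int_{\mathbb R}(|Y|-t|s|)_+\,ds=\frac{\mathbb EY^2}{2t}\le\frac1{2t}.$$

It follows that

$$\|a\|_2\le2t\,\mathbb E|XZ|+U/(2t)=2t\,\mathbb E|XZ|+\|a\|_2/2.$$

Hence $\mathbb E|XZ|\ge\|a\|_2/(4t)$, as claimed. □

We now pass from scalar unknowns to unknowns in $\mathbb R^m$. The random signs in the proof are those of random-hyperplane rounding (Ref. 13). Here the hyperplanes are chosen by a fixed-point argument.

**Theorem 2.1.** Assume (A). Let $m\ge1$, $U>0$, and $\mathbb B=\{\alpha\in\mathbb R^m:\|\alpha\|_2\le U\}$. Let $f_1,\dots,f_n:\mathbb B\to\mathbb R^m$ be continuous maps with

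$$\|f_j(\alpha)\|_2\le\frac{3U}{4C}+\frac{\theta}{4U}\|\alpha\|_2^2\qquad\text{for all }\alpha\in\mathbb B.\tag{7}$$

Then there are $a_1,\dots,a_n\in\mathbb B$ such that

$$a_i=\sum_{j=1}^nG_{ij}f_j(a_j),\qquad i=1,\dots,n.\tag{8}$$

**Proof.** We use Lemma 2.1 with $\omega=U/C$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $\mathcal K$ be the product of $n$ copies of the closed Euclidean unit ball of $\mathbb R^m$. For $\eta=(\eta_1,\dots,\eta_n)\in\mathcal K$, define $s(\eta,\xi)\in[-1,1]^n$ by

$$s_j(\eta,\xi)=\|\eta_j\|_2\,\operatorname{sign}(\eta_j^T\xi),$$

and put

$$a_j(\eta)=\mathbb E\big[\zeta_j(s(\eta,\xi))\,\xi\big],\qquad P_j(\eta)=\mathbb E\big[p_j(s(\eta,\xi))\,\xi\big].$$

By Lemmas 2.1 and 2.2, $a_j(\eta)\in\mathbb B$. Since $\zeta(s)=Gp(s)$,

$$a_i(\eta)=\sum_jG_{ij}P_j(\eta).\tag{9}$$

The map $s(\cdot,\xi)$ is continuous at a given $\eta$ unless $\xi$ is orthogonal to some nonzero $\eta_j$. This event has probability zero. By Lemma 2.1 and dominated convergence, $a_j$ and $P_j$ are continuous on $\mathcal K$.

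Suppose that $\|\eta_j\|_2=1$. Then $\mathbb E|\eta_j^T\xi|=\sqrt{2/\pi}>3/4$. From (6), Lemma 2.2, and (7), we obtain

$$\begin{aligned}\eta_j^TP_j(\eta)&=\mathbb E\Big[|\eta_j^T\xi|\,\big(\omega+\theta|\zeta_j(s(\eta,\xi))|\big)\Big]\\&\ge\frac{3U}{4C}+\frac\theta{4U}\|a_j(\eta)\|_2^2\ \ge\ \|f_j(a_j(\eta))\|_2.\end{aligned}\tag{10}$$

Let $\Pi$ denote the projection onto the unit ball, and put $b_j(\eta)=f_j(a_j(\eta))-P_j(\eta)$. The continuous map

$$\eta\mapsto\big(\Pi(\eta_j+b_j(\eta))\big)_{j=1}^n$$

has a fixed point $\eta\in\mathcal K$. If $b_j(\eta)\ne0$ for some $j$, then $\|\eta_j\|_2=1$ and $b_j(\eta)$ is a positive multiple of $\eta_j$. This is impossible, because (10) gives $\eta_j^Tb_j(\eta)\le0$. Hence $P_j(\eta)=f_j(a_j(\eta))$ for all $j$, and (9) becomes (8). □

**Remark 2.1.** Suppose that $\|f_j(\alpha)\|_2\le\delta+\|\alpha\|_2^2$. An argument based only on the bound $\|G\|_\infty\le C$ requires $\delta=\mathcal O(C^{-2})$. Theorem 2.1, with $U=\theta/4$, allows $\delta=3\theta/(16C)$. Its constants depend on neither $n$ nor $m$.

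## 3. Noninterior Path-Following Algorithm

For $(x,y)\in\mathbb R^{2n}$ and $\mu>0$, set

$$z=x-y,\qquad\rho=\sqrt{z^2+4\mu^2e},\qquad d=z/\rho.\tag{11}$$

Thus $\rho\ge2\mu e$ and $|d_i|<1$ for all $i$. We measure proximity to the central path by the scaled residual

$$R_\mu(x,y)=\|\rho\,\Phi_\mu(x,y)\|_\infty/(4\mu^2).$$

A *Newton step* replaces $(x,y)$ by $(x+u,y+v)$, where

$$v=Mu,\qquad(e-d)u+(e+d)v=-\Phi_\mu(x,y).\tag{12}$$

This is the Newton system of Ref. 2. It has a unique solution, because a solution of the homogeneous system has $u_i(Mu)_i\le0$ for all $i$, and so $u=0$. A Newton step leaves $y-Mx$ unchanged.

**Algorithm 3.1.**

**Step 0. Initialization.** Set $\mu_0=\|q\|_\infty$ and $\tau=1/8$.

**Step 1. Start of a Run.** Set $x=y=\mu_0e$ and $\mu=\mu_0$.

**Step 2. Ascent.** While $R_\mu(x,Mx+q)>\tau$, replace $\mu$ by $(1+\tau)^{1/2}\mu$ and call Centering. When the loop ends, set $y=Mx+q$.

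**Step 3. Descent.** While $\mu>\epsilon/2$, replace $\mu$ by $(1+\tau)^{-1/2}\mu$ and call Centering. When the loop ends, return $(x,y)$.

**Centering.** For $k=1,\dots,\lceil\log_2\log_2(2/\tau)\rceil$, take a Newton step. If $R_\mu(x,y)>2^{-2^k}$ after the $k$th step, abandon the run, replace $\tau$ by $\tau/2$, and go to Step 1.

**Remark 3.1.** The point chosen in Step 1 lies on the central path of LCP$(\hat q,M)$, where

$$\hat q=\mu_0(e-Me).$$

Step 2 follows this auxiliary path in the direction of increasing $\mu$, until the difference between $\hat q$ and $q$ is negligible. Step 3 then follows the central path of the given problem. The halving of $\tau$ is the usual device for handling an unknown condition number.

**Remark 3.2.** The method is noninterior in the sense that (12) is defined on all of $\mathbb R^{2n}$ and no step is shortened to preserve positivity. The accepted iterates are nevertheless positive, as identity (13) below shows for every point with $R_\mu<1/2$.

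**Lemma 3.1.** Let $R=R_\mu(x,y)$.

(i) We have $\|\Phi_\mu(x,y)\|_\infty\le2\mu R$, $\ \|\min\{x,y\}\|_\infty\le(1+R)\mu$, and $xy\le(1+R)^2\mu^2e$.

(ii) If $\tau>0$ and $\mu'=(1+\tau)^{\pm1/2}\mu$, then $R_{\mu'}(x,y)\le(1+\tau)R+\tau$.

**Proof.** Write $\Phi=\Phi_\mu(x,y)$, so that $x+y=\rho+\Phi$.

(i) The first bound follows from $\rho\ge2\mu e$. The second follows from $2\min\{x,y\}=\Phi+\rho-|z|$ and $0\le\rho-|z|\le2\mu e$, as in Lemma 2.1 of Ref. 2. The third follows from

$$4xy=(\rho+\Phi)^2-z^2=4\mu^2e+2\rho\Phi+\Phi^2.\tag{13}$$

(ii) Let $\rho'$ and $\Phi'$ correspond to $\mu'$. Then $\rho'\Phi'=\rho'\Phi+\rho'(\rho-\rho')$, and

$$\rho'|\rho-\rho'|\le|\rho^2-\rho'^2|=4|\mu^2-\mu'^2|\,e\le4\tau\mu'^2e.$$

If $\mu'<\mu$, then $\rho'\le\rho$. If $\mu'>\mu$, then $\rho'/\mu'\le\rho/\mu$. In both cases $\rho'/\mu'^2\le(1+\tau)\rho/\mu^2$, and the claim follows. □

Fix $(x,y)$ and $\mu$. To a direction $(u,v)$ with $v=Mu$, we attach the scaled coordinates

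$$p=\rho\,[(e-d)u+(e+d)v]/(4\mu^2),\qquad\zeta=(u-v)/\rho.\tag{14}$$

Since the system (12) is nonsingular, the linear map $u\mapsto p$ is a bijection. Hence $\zeta=Gp$ for a matrix $G=G(x,y,\mu)$.

**Lemma 3.2.** For all $(x,y)\in\mathbb R^{2n}$ and $\mu>0$, the matrix $G(x,y,\mu)$ satisfies (A) with $\theta=1/4$ and $C=7\Gamma$.

**Proof.** Since $4\mu^2e=\rho^2(e-d^2)$, the relations (14) give

$$u-v=\rho\zeta,\qquad u+v=\rho\,[d\zeta+(e-d^2)p].$$

Subtracting the squares yields

$$uv=\mu^2(p^2-\chi^2),\qquad\text{where }\chi=\zeta-dp.\tag{15}$$

Suppose that $|p|\le\omega e+|\zeta|/4$. Since $|\zeta|\le|\chi|+|p|$, we have

$$3|p_i|\le4\omega+|\chi_i|\qquad\text{for all }i.\tag{16}$$

Therefore,

$$9p_i^2\le(4\omega+|\chi_i|)^2=18\omega^2+9\chi_i^2-2(\omega-2|\chi_i|)^2,$$

and so $p_i^2-\chi_i^2\le2\omega^2$ for all $i$. By (3) and (15), $\chi_i^2-p_i^2\le2\Gamma^2\omega^2$ for all $i$. In particular,

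$$|\chi_i|\le|p_i|+(3/2)\Gamma\omega.$$

Together with (16) and $\Gamma\ge1$, this gives $|p_i|\le(11/4)\Gamma\omega$ and $|\chi_i|\le(17/4)\Gamma\omega$. Hence $|\zeta_i|\le7\Gamma\omega$. □

We can now bound the region of convergence of the Newton method from below. We also treat the *simplified* Newton method, in which the vector $d$ in (12) keeps its value at the initial point.

**Theorem 3.1.** Let $M$ be a P-matrix, let $\mu>0$, and let $w^0=(x^0,y^0)$ satisfy

$$R_\mu(w^0)\le1/(900\Gamma).$$

(i) The Newton iterates $w^1,w^2,\dots$ satisfy $R_\mu(w^k)\le2^{-2^k}$.

(ii) The simplified Newton iterates satisfy $R_\mu(w^k)\le2^{-k-1}$.

**Proof.** Let $z,\rho,d,G$ be evaluated at $w^0$. Put $r=\rho\,\Phi_\mu(w^0)/(4\mu^2)$ and $g(s)=\sqrt{s^2+4\mu^2}$. For $j=1,\dots,n$, define

$$h_j(t)=\rho_j\,[g(z_j+\rho_jt)-\rho_j-z_jt]/(4\mu^2),\qquad t\in\mathbb R.$$

Then $h_j(0)=h_j'(0)=0$ and $h_j''(t)=\rho_j^3/g(z_j+\rho_jt)^3$. Since $g$ is 1-Lipschitz,

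$$(1-|t|)\rho_j\le g(z_j+\rho_jt)\le(1+|t|)\rho_j.\tag{17}$$

Consequently,

$$0\le h_j''(t)\le2\quad\text{and}\quad|h_j'(t)|\le2|t|,\qquad\text{for }|t|\le1/5.\tag{18}$$

For $t\in\mathbb R^n$, let $h(t)$ and $h'(t)$ have components $h_j(t_j)$ and $h_j'(t_j)$. If $(u,v)$ has scaled coordinates $(p,Gp)$, then substitution gives

$$\rho\,\Phi_\mu(x^0+u,y^0+v)/(4\mu^2)=H(p):=r+p-h(Gp).$$

Both methods are invariant under affine changes of variables and scaling of the equations. Thus $w^k$ corresponds to the $k$th iterate $p^k$ of the same method applied to $H(p)=0$, with $p^0=0$. Put

$$t^k=Gp^k,\qquad\zeta^k=t^k-t^{k-1}.$$

By (17),

$$R_\mu(w^k)\le(1+\|t^k\|_\infty)\,\|H(p^k)\|_\infty.\tag{19}$$

(i) The Newton equation is

$$p^{k+1}-p^k-h'(t^k)\zeta^{k+1}=-H(p^k).$$

It implies that $H(p^k)=-T^k$ for $k\ge1$, where

$$T^k=h(t^k)-h(t^{k-1})-h'(t^{k-1})\zeta^k.$$

Applying $G$, we obtain the recursion

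$$\zeta^1=-Gr,\qquad\zeta^{k+1}=G\,[h'(t^k)\zeta^{k+1}+T^k],\quad k\ge1.\tag{20}$$

Fix $m\ge1$. We write the first $m$ equations of (20) in the form (8). Let

$$U=1/48,\qquad\lambda_k=2^{2^{k-1}},$$

so that $\lambda_1=2$, $\lambda_{k+1}=\lambda_k^2$, and $\sum_k\lambda_k^{-1}\le1$. For $\alpha\in\mathbb R^m$ with $\|\alpha\|_2\le U$, put

$$\sigma_0=0,\qquad\sigma_k=\sum_{i=1}^k\alpha_i/\lambda_i.$$

Then $|\sigma_k|\le\|\alpha\|_2\le1/48$. Define $f_j(\alpha)\in\mathbb R^m$ by $f_j(\alpha)_1=-2r_j$ and, for $1\le k<m$,

$$f_j(\alpha)_{k+1}=h_j'(\sigma_k)\,\alpha_{k+1}+\lambda_k^2\big[h_j(\sigma_k)-h_j(\sigma_{k-1})-h_j'(\sigma_{k-1})\,\alpha_k/\lambda_k\big].$$

By (18), the first term has modulus at most $2\|\alpha\|_2|\alpha_{k+1}|$, and the second has modulus at most $\alpha_k^2$. Hence

$$\|f_j(\alpha)\|_2\le2|r_j|+3\|\alpha\|_2^2\le1/(450\Gamma)+3\|\alpha\|_2^2.\tag{21}$$

For the constants of Lemma 3.2, we have $3U/(4C)=1/(448\Gamma)$ and $\theta/(4U)=3$. Thus (7) holds, and Theorem 2.1 provides a solution $a_1,\dots,a_n$ of (8) with $\|a_j\|_2\le1/48$.

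Define $\tilde\zeta^k\in\mathbb R^n$ by $\tilde\zeta^k_j=(a_j)_k/\lambda_k$, and let $\tilde t^k=\tilde\zeta^1+\dots+\tilde\zeta^k$. Dividing the $k$th component of (8) by $\lambda_k$ shows that these vectors satisfy the first $m$ equations of (20). Moreover,

$$\|\tilde\zeta^k\|_\infty\le1/(48\lambda_k),\qquad\|\tilde t^k\|_\infty\le1/48.\tag{22}$$

We claim that $\tilde\zeta^k=\zeta^k$ for $k\le m$. This is clear for $k=1$. Suppose that it holds for all indices up to some $k<m$. By (20), the difference $\delta=\tilde\zeta^{k+1}-\zeta^{k+1}$ satisfies

$$\delta=G[h'(t^k)\delta].$$

By (18) and (22), $|h'(t^k)\delta|\le|\delta|/24$. Assumption (A) with $\omega=0$ gives $\delta=0$, and the claim follows.

Thus (22) holds for the Newton increments. By (18) and (19),

$$R_\mu(w^m)\le2\|T^m\|_\infty\le2\|\zeta^m\|_\infty^2\le\lambda_m^{-2}=2^{-2^m}.$$

(ii) Now $p^{k+1}-p^k=-H(p^k)$, so $H(p^k)=h(t^{k-1})-h(t^k)$ for $k\ge1$. The recursion becomes

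$$\zeta^1=-Gr,\qquad\zeta^{k+1}=G\,[h(t^k)-h(t^{k-1})].$$

Repeat the construction with $\lambda_k=2^k$ and

$$f_j(\alpha)_{k+1}=2^{k+1}[h_j(\sigma_k)-h_j(\sigma_{k-1})].$$

The Cauchy–Schwarz inequality gives $|\sigma_k|\le\|\alpha\|_2/\sqrt3$. Hence $|f_j(\alpha)_{k+1}|\le(4/\sqrt3)\|\alpha\|_2|\alpha_k|$, and (21) holds again. The recursion is explicit, so its solution is unique, and (22) applies to the iterates. By (18) and (19),

$$R_\mu(w^m)\le4\cdot48^{-2}\,2^{-m}\le2^{-m-1}.\qquad\square$$

**Theorem 3.2.** Let $M$ be a P-matrix. Algorithm 3.1 has the following properties.

(i) Whenever the loop condition of Step 2 is tested, $y=Mx+\hat q$ and $R_\mu(x,y)\le\tau/2$. Whenever that of Step 3 is tested, $y=Mx+q$ and $R_\mu(x,y)\le\tau$.

(ii) Centering is always called with $R_\mu(x,y)\le3\tau$, and every run has $\tau>1/(5400\Gamma)$.

(iii) A point returned in Step 3 is an $\epsilon$-solution.

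**Proof.** (i) In Step 1, $R_\mu(x,y)=0$. A completed call of Centering preserves $y-Mx$ and ends with $R_\mu(x,y)\le\tau/2$. At the first test in Step 3, the assertion is the exit condition of Step 2.

(ii) The first statement follows from (i) and Lemma 3.1(ii). By Theorem 3.1(i), a run with $\tau\le1/(2700\Gamma)$ is never abandoned. This gives the second statement.

(iii) By (i) and Lemma 3.1(i), $\|\min\{x,y\}\|_\infty\le2\mu\le\epsilon$. □

## 4. Complexity Bound

We first describe $l(M)$ without pivoting and compare it with $\Gamma$ and $\kappa$.

**Lemma 4.1.** Let $M$ be a P-matrix. Then $l=l(M)$ is the largest constant such that

$$l\,\|(u,Mu)\|_\infty^2\le\max_iu_i(Mu)_i\qquad\text{for all }u\in\mathbb R^n.\tag{23}$$

Moreover, $l\le1$, $\ \|M\|_\infty\le1/l$, $\ 1+4\kappa\le n/l$, and (5) holds.

**Proof.** Write $v=Mu$. Let $I\subseteq\{1,\dots,n\}$ have complement $\bar I$. The principal pivotal transform for $I$ maps $(v_I,u_{\bar I})$ to $(u_I,v_{\bar I})$, and $(v_I,u_{\bar I})$ ranges over $\mathbb R^n$ as $u$ does. Hence its Mathias–Pang constant is

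$$\min_{u\ne0}\ \frac{\max_iu_iv_i}{\|(v_I,u_{\bar I})\|_\infty^2}.$$

The maximum of $\|(v_I,u_{\bar I})\|_\infty$ over $I$ is $\|(u,v)\|_\infty$. This proves the first statement.

The right side of (23) is at most $\|u\|_\infty\|v\|_\infty$, which gives $l\le1$ and $\|M\|_\infty\le1/l$. Also, for every $j$,

$$|u_jv_j|\le\|(u,v)\|_\infty^2\le l^{-1}\max_iu_iv_i.$$

This gives $\Gamma^2\le1/l$ and, on summing over $j$, $1+4\kappa\le n/l$. Finally, the definition of $\kappa$ gives

$$-u_jv_j\le(1+4\kappa)\,n\max_iu_iv_i,$$

so $\Gamma^2\le(1+4\kappa)n$. □

Next we bound the length of the ascent.

**Lemma 4.2.** Let $0<\tau\le1$, $y=Mx+\hat q$, and $R_\mu(x,y)\le\tau/2$. If $\mu\ge40\mu_0/(l^2\tau)$, then $R_\mu(x,Mx+q)\le\tau$.

**Proof.** Put $Q=2\mu_0/l$. By Lemma 4.1, both $\|q\|_\infty$ and $\|\hat q\|_\infty$ are at most $Q$. By hypothesis, $\mu\ge20Q/(l\tau)\ge Q$.

Let $S=\|(x,Mx)\|_\infty$. By (23) and Lemma 3.1(i),

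$$lS^2\le\max_ix_i(y_i-\hat q_i)\le4\mu^2+\mu S.$$

Since $l\le1$, this implies $S\le3\mu/l$.

Let $\rho,\Phi$ be evaluated at $(x,y)$, and let $\bar\rho,\bar\Phi$ be evaluated at $(x,Mx+q)$. The two points differ by at most $2Q$ in each coordinate. Hence

$$|\bar\rho_i-\rho_i|\le2Q,\qquad|\bar\Phi_i-\Phi_i|\le4Q.$$

Also, $|\Phi_i|\le2\mu$ and $\bar\rho_i\le2S+Q+2\mu\le9\mu/l$. Therefore,

$$|\bar\rho_i\bar\Phi_i-\rho_i\Phi_i|\le36Q\mu/l+4Q\mu\le40Q\mu/l.$$

It follows that $R_\mu(x,Mx+q)\le\tau/2+10Q/(l\mu)\le\tau$. □

**Theorem 4.1.** Let $M$ be a P-matrix, let $0<\epsilon<\|q\|_\infty$, and let $L=\log(2\|q\|_\infty/(l\epsilon))$. Algorithm 3.1 returns an $\epsilon$-solution after $\mathcal O(\Gamma L)$ updates of $\mu$ and

$$\mathcal O\big(\Gamma L\log\log(16\Gamma)\big)$$

Newton steps. These counts include the ascent and all abandoned runs, and the implied constants are absolute.

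**Proof.** Consider a run with parameter $\tau$. By Theorem 3.2(i) and Lemma 4.2, Step 2 increases $\mu$ only when $\mu<40\mu_0/(l^2\tau)$. Since $\tau\le1/8$, the value of $\mu$ never exceeds

$$\bar\mu=43\mu_0/(l^2\tau).$$

By Theorem 3.2(ii) and (5), $1/\tau<5400\,l^{-1/2}$. Hence $\bar\mu=\mathcal O(\mu_0l^{-5/2})$.

Each update changes $\log\mu$ by $\frac12\log(1+\tau)\ge\tau/4$. Since $L\ge\log(2/l)$, the number of updates in the run is at most

$$1+(4/\tau)\big[\log(\bar\mu/\mu_0)+\log(2\bar\mu/\epsilon)\big]=\mathcal O(L/\tau).$$

The values of $1/\tau$ double from one run to the next and remain below $5400\Gamma$. Their sum is therefore less than $10800\Gamma$, and the algorithm stops after $\mathcal O(\Gamma L)$ updates. Each update is followed by at most $\lceil\log_2\log_2(10800\Gamma)\rceil$ Newton steps. By Theorem 3.2(iii), the output is an $\epsilon$-solution. □

Inserting $\Gamma\le l^{-1/2}$ gives a bound in the same data as (1).

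**Corollary 4.1.** Under the assumptions of Theorem 4.1, the number of Newton steps is

$$\mathcal O\big(l^{-1/2}\,\log\log(16/l)\,\log(2\|q\|_\infty/(l\epsilon))\big).$$

The iterated logarithm disappears if we count matrix factorizations.

**Corollary 4.2.** Under the assumptions of Theorem 4.1, an $\epsilon$-solution can be found with $\mathcal O(\Gamma L)$, and hence $\mathcal O(l^{-1/2}L)$, factorizations of Newton matrices. Each factorization is used for $\mathcal O(\log(16\Gamma))$ right-hand sides.

**Proof.** In Centering, take $\lceil\log_2(1/\tau)\rceil$ simplified Newton steps, and abandon the run if $R_\mu>2^{-k-1}$ after the $k$th step. A completed call still preserves $y-Mx$ and ends with $R_\mu\le\tau/2$. By Theorem 3.1(ii), a call that begins with $R_\mu\le1/(900\Gamma)$ is completed. No other property of Centering was used in proving correctness or in counting the updates. □

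**Remark 4.1.** Suppose that $M$ is symmetric and positive definite, and put $\lambda=\min\{\lambda_{\min}(M),1/\lambda_{\max}(M)\}$. Then $u^TMu\ge\lambda\max\{\|u\|_2^2,\|Mu\|_2^2\}$, so $l\ge\lambda/n$. Also, $\kappa=0$, so $\Gamma\le\sqrt n$. Theorem 4.1 gives

$$\mathcal O\big(\sqrt n\,\log\log(16n)\,\log(2n\|q\|_\infty/(\lambda\epsilon))\big)$$

Newton steps, whereas the leading factor in Theorem 5.4 of Ref. 2 is $(1+\sqrt n/\lambda)^2$. Thus one estimate improves the leading factors of both bounds in Ref. 2. The order $\sqrt n$ for monotone problems is not new; see Refs. 4 and 5.

## 5. Lower Bound

The neighborhoods of the central path used in Ref. 2 are

$$\mathcal N(\beta,\mu)=\{(x,y):y=Mx+q,\ \|\Phi_\mu(x,y)\|_\infty\le\beta\mu\},\qquad\mathcal N(\beta)=\bigcup_{\mu>0}\mathcal N(\beta,\mu).$$

Since $\phi_\mu(a,b)/\mu\to-2$ as $\mu\to\infty$, the set $\mathcal N(\beta)$ is the whole affine space $y=Mx+q$ when $\beta>2$. We consider $\beta<2$ and count the segments of polygonal paths in $\mathcal N(\beta)$. This way of bounding iteration counts from below is familiar from interior-point methods; see Ref. 14.

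**Theorem 5.1.** Let $0<\beta<2$, $b=(2+\beta)/(2-\beta)$, $K\ge10b$, and $0<\epsilon<1$. There are a dimension $n$, a P-matrix $M\in\mathbb R^{n\times n}$, and a vector $q$ with

$$\|q\|_\infty=K,\qquad K\le l(M)^{-1/2}\le K+1,$$

for which the following holds. Every polygonal path in $\mathcal N(\beta)$ that starts in $\mathcal N(\beta,\mu)$ for some $\mu\ge\|q\|_\infty$ and ends at an $\epsilon$-solution has at least

$$K\log(1/\epsilon)/(20b)$$

segments.

**Proof.** Put

$$\gamma=1-5b/K\in[1/2,1),\qquad J=1+\lfloor\log(1/\epsilon)/\log(1/\gamma)\rfloor.$$

The numbers $t_j=\gamma^{j-1}$, $j=1,\dots,J$, lie in $[\epsilon,1]$. Let $n=J+1$, index the coordinates by $0,\dots,J$, and define $y=Mx+q$ by

$$y_0=x_0,\qquad y_j=x_j-Kx_0+Kt_j,\quad j=1,\dots,J.$$

The matrix $M$ is triangular with unit diagonal, so it is a P-matrix. Clearly, $\|q\|_\infty=K$.

We first estimate $l$. Taking $u=(1,0,\dots,0)$ in (23) gives $l\le K^{-2}$. For the other direction, let $v=Mu$ and $s=(\max_iu_iv_i)^{1/2}$. Then $|u_0|=|v_0|\le s$, and $|u_j-v_j|\le Ks$ for $j\ge1$. If $u_jv_j\le0$, then both $|u_j|$ and $|v_j|$ are at most $Ks$. Otherwise, the smaller is at most $s$ and the larger is at most $(K+1)s$. By Lemma 4.1, $l\ge(K+1)^{-2}$.

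Now let $(x,y)\in\mathcal N(\beta,\mu)$. Since $\phi_\mu(x_0,y_0)=2x_0-2\mu$, we have

$$x_0\ge(1-\beta/2)\mu.\tag{24}$$

As in the proof of Lemma 3.1(i), $|\min\{x_j,y_j\}|\le(1+\beta/2)\mu\le bx_0$. Since $x_j+y_j=|x_j-y_j|+2\min\{x_j,y_j\}$, every point of $\mathcal N(\beta)$ satisfies

$$\big|\,x_j+y_j-K|x_0-t_j|\,\big|\le2bx_0,\qquad j=1,\dots,J.\tag{25}$$

We claim that, on a segment contained in $\mathcal N(\beta)$, the coordinate $x_0$ takes at most two of the values $t_1,\dots,t_J$. Otherwise, its range contains $[t_{j+1},t_{j-1}]$ for some $j$. This interval contains the points $t_j\pm\delta$, where $\delta=(1-\gamma)t_j=5bt_j/K$. Along the segment, $x_j+y_j$ is an affine function $\psi$ of $x_0$. By (25),

$$2bt_j\ge\psi(t_j)=\tfrac12\big[\psi(t_j-\delta)+\psi(t_j+\delta)\big]\ge K\delta-2bt_j=3bt_j.$$

This contradiction proves the claim.

By (24), the path starts with $x_0\ge(1-\beta/2)K\ge1$. It ends with $x_0=\min\{x_0,y_0\}\le\epsilon$. Hence $x_0$ takes all $J$ values $t_j$, and there are at least $J/2$ segments. Finally,

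$$\log(1/\gamma)\le(1-\gamma)/\gamma\le10b/K,$$

so $J/2\ge K\log(1/\epsilon)/(20b)$. □

Theorem 5.1 applies, with $\beta=1$, to the descent in the final run of Algorithm 3.1. That descent starts in $\mathcal N(1,\mu)$ for some $\mu\ge\|q\|_\infty$. Each of its Newton steps joins two points with $R_\mu\le1/2$, and so with $|\Phi_\mu|\le\mu e$. Along the step, each component of $\Phi_\mu$ is concave. It therefore lies above the smaller of its two end values and below its initial tangent, which goes from the initial value to zero. Thus the whole step lies in $\mathcal N(1,\mu)$.

If $\epsilon\le1/K$, and in particular if $\epsilon\le l^{1/2}$, then $L=\mathcal O(\log(1/\epsilon))$ on these examples. In this range, Corollary 4.1 is optimal up to the factor $\log\log(16/l)$ among the methods covered by Theorem 5.1.

**Remark 5.1.** In the example above, the vector $u=(1,K/2,\dots,K/2)$ gives the products $u_i(Mu)_i=1,-K^2/4,\dots,-K^2/4$. Together with Lemma 4.1, this shows that

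$$K/2\le\Gamma\le K+1,\qquad(n-1)K^2/4\le1+4\kappa\le n(K+1)^2.$$

Hence $\sqrt{(1+4\kappa)n}$ is of order $n\Gamma$, and the minimum in (2) is at least of order $n^{3/2}\Gamma$.

Theorem 5.1 restricts path-following methods only, since its examples can be solved directly by substitution. We do not know whether the iterated logarithm in Theorem 4.1 can be removed, nor whether a method that leaves the neighborhoods $\mathcal N(\beta)$ can attain a dimension-free exponent below $1/2$ for all P-matrices.
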